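# The Price of Replacing a Frame by a Basis in the Analysis Transform Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovery guarantees for the cosparse analysis model have been extended from bases to redundant frames, both for $\ell_1$-minimization and for greedy methods such as transform domain iterative hard thresholding. These guarantees do not tell us whether the frame is needed. Its signals might be equally sparse in some well-conditioned basis, where the classical theory applies.

We determine the cost of such a replacement for a random tight frame with $p$ rows in $\mathbb R^d$. For $k\ge4(p-d)$, the best basis with condition number at most $\kappa$ needs, up to logarithmic factors, $k+\min\{d,k(p-d)\}/\kappa^2$ coefficients for the signals that have $k$ non-zero frame coefficients. The lower bound covers all bases, orthogonal or not, and tolerates approximation errors. We also construct a tight frame whose signals with three coefficients need $d^{1/2-o(1)}$ coefficients in every orthonormal basis. For signals with two coefficients, $O(\log d)$ always suffice.

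## 1. Introduction

Sparsity makes it possible to recover a signal $x\in\mathbb R^d$ from few linear measurements
$$y=Mx+e,\qquad M\in\mathbb R^{m\times d}.$$
The synthesis model assumes that $x$ is a combination of a few columns of a dictionary. The analysis model [1, 2] fixes an operator $\Omega\in\mathbb R^{p\times d}$ and assumes that $x$ belongs to
$$\Sigma_k=\{x\in\mathbb R^d:\ \|\Omega x\|_0\le k\}.$$
The operator is a *frame* with constants $0<A\le B$ if $A\|x\|_2\le\|\Omega x\|_2\le B\|x\|_2$ for all $x$. Its condition number is the best ratio $B/A$, and it is *Parseval* if $A=B=1$. A frame with $p=d$ is a *basis*. For a basis the two models coincide.

For a Parseval frame, $O(k\log(ep/k))$ Gaussian measurements suffice to recover all of $\Sigma_k$ by $\ell_1$-minimization [3]. For condition number $\kappa$, the bound is multiplied by $\kappa^2$ [4]. Giryes [5] obtained a greedy counterpart by moving iterative hard thresholding (IHT) [6] to the transform domain. His algorithm, TDIHT, iterates
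$$w\leftarrow\big[\Omega Dw+\Omega M^*(y-MDw)\big]_k,\qquad D=\Omega^\dagger,$$
where $[\cdot]_k$ keeps the $k$ entries of largest magnitude. For Parseval frames it also succeeds with $O(k\log(ep/k))$ measurements.

In the imaging experiment of [5], TDIHT with the undecimated Haar frame recovers a phantom from 18 radial lines, while IHT with the Haar basis needs more than 50. That frame is a union of scaled orthonormal bases, each of which inherits its sparsity. For the random tight frames in the synthetic experiments of [5], no such basis is apparent. This suggests the following question: **can the signals recovered by TDIHT always be handled in a suitably chosen basis, and at what cost?**

Any $d$ independent rows of $\Omega$ preserve sparsity but may be badly conditioned. Orthonormalizing them repairs the conditioning but may destroy sparsity. The question therefore concerns the trade-off between the two, which also arises in learning square sparsifying transforms [7].

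The closest results we know concern subsets of a frame. After rescaling its rows, a tight frame contains a well-conditioned independent set of size proportional to $d$ [8], and a well-conditioned subframe of size $(1+\epsilon)d$ [9]. Neither statement survives at size exactly $d$ [10, 11]. These results do not restrict bases unrelated to the rows of $\Omega$.

Other obstructions are known in neighboring settings. Some spectral subspaces of periodic operators have exponentially localized Parseval frames but no equally localized Wannier bases [12, 13]. Those results concern decay in space rather than the number of coefficients. Sparse factorizations of a positive semidefinite matrix may need more terms than its rank [14]. Finally, there are ill-conditioned regression problems that no change of basis makes suitable for the Lasso [15]. The frames considered here are perfectly conditioned.

### 1.1 Our Contribution

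Define
$$s_\Omega(k,\kappa)=\min_T\ \max_{x\in\Sigma_k}\|Tx\|_0,$$
where $T$ ranges over all invertible $d\times d$ matrices with condition number at most $\kappa$. The basis may depend on $\Omega$ and $k$ in any way. A *random Parseval frame* is one whose range is a uniformly distributed $d$-dimensional subspace of $\mathbb R^p$, as obtained by orthonormalizing the columns of a Gaussian matrix.

**Theorem 1.1 (The Price of a Basis).** *Let $\Omega\in\mathbb R^{p\times d}$ be a random Parseval frame, let $n=p-d\ge1$, and let $4n\le k\le p$. With probability at least $1-C/p$, for every $\kappa\ge1$,*
$$c\left(k+\frac{\min\{d,\ kn/\log p\}}{\kappa^2}\right)\le s_\Omega(k,\kappa)\le C\left(k+\frac{\min\{d,\ kn\}}{\kappa^2}\right)\log p,$$
*where $c,C>0$ are absolute constants.*

Our second result concerns signals of bounded sparsity.

**Theorem 1.2 (Two versus Three Coefficients).**

*(i) For every Parseval frame, $s_\Omega(2,1)\le2\lceil\log_2(d+1)\rceil+2$.*

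*(ii) For every large $d$ there is a Parseval frame with $p=(1+o(1))d$ such that, for every orthogonal $T$, some non-zero $x\in\Sigma_3$ satisfies*
$$\|Tx\|_1\ge d^{1/4}e^{-C\sqrt{\log d}}\,\|x\|_2 .$$
*In particular, $s_\Omega(3,1)\ge d^{1/2-o(1)}$.*

**Remark 1.3.** Take $n=\lceil\sqrt{d\log d}\rceil$ and $k=4n$ in Theorem 1.1. The redundancy $p/d$ tends to one, and TDIHT recovers $\Sigma_k$ from $O(\sqrt d\log^{3/2}d)$ measurements. Yet every basis that makes these signals $s$-sparse has $\kappa^2s\ge cd$. A unique $\ell_1$-minimizer in a basis has at most $m$ non-zero coefficients. Hence $\ell_1$-minimization in any basis of bounded condition number needs order $d$ measurements to recover $\Sigma_k$, however $M$ is chosen.

**Remark 1.4.** Theorem 1.1 combines Theorems 3.3 and 4.1. The latter also covers approximate sparsity, and frames that retain up to half of the $n$ extra rows.

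Both lower bounds start by viewing the sparse signals as local tests for the linear code $\ker\Omega^*$. This shows that a sparsifying basis must essentially have the form $F\Omega$, with $F$ sparse. We then rule out such an $F$.

Several tools are borrowed. Our first test follows the interpolation test for polynomials [16]. The union bound over sparse matrices is in the style of Gluskin [17] and Szarek [11]. For Theorem 1.2 we prove an $\ell_1$ version of the local testability of tensor codes [18, 19], using tensor products of almost Euclidean subspaces as in [20]. A related principle over finite fields is that locally testable codes need redundant tests [21].

### 1.2 Organization

Section 2 collects notation and two classical facts. Section 3 constructs the bases for the upper bound, and Section 4 proves the lower bound. Section 5 proves Theorem 1.2, and Section 6 lists what remains open. Three lemmas are proved in the appendices.

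## 2. Notations and Preliminaries

- The letters $c,C$ denote positive absolute constants that may change from line to line.
- For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. We write $\operatorname{dist}_q$ for the $\ell_q$ distance.
- For a vector $v$, the vector $v_S$ keeps the entries in $S$ and sets the others to zero.
- From now on $\Omega$ is Parseval and $n=p-d$. We set $\mathcal V=\operatorname{range}\Omega$ and $\mathcal N=\mathcal V^\perp$, with orthogonal projections $P$ and $Q$, respectively.
- We identify $x$ with $w=\Omega x\in\mathcal V$. A transform $T$ then acts as $U=T\Omega^*$, whose rows $u_j$ lie in $\mathcal V$.
- For a random frame we take $\mathcal N=\operatorname{range}G$, where $G\in\mathbb R^{p\times n}$ has independent standard Gaussian entries.

**Lemma 2.1 ([22, Theorem II.13]).** *A standard Gaussian $q\times n$ matrix has norm at most $\sqrt q+\sqrt n+t$, except with probability $e^{-t^2/2}$. If $q\ge n$, its smallest singular value is at least $\sqrt q-\sqrt n-t$, except with the same probability.*

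In particular, if $n\le p/4$, then with probability at least $1-2e^{-p/32}$,
$$\frac1{4p}GG^*\preceq Q\preceq\frac{16}{p}GG^* .\tag{1}$$

A subspace of $\mathbb R^b$ is *$\lambda$-Euclidean* if all its vectors satisfy $\|z\|_2\le\lambda\|z\|_1/\sqrt b$.

**Lemma 2.2 (Kashin [23]).** *There is an absolute constant $\lambda_0\ge1$ such that, for every even $b$, the space $\mathbb R^b$ has a $\lambda_0$-Euclidean subspace of dimension $b/2$.*

## 3. Bases for the Transform Domain

### 3.1 Quick Review of Multiwavelet Bases

The following construction is due to Alpert, Beylkin, Coifman and Rokhlin [24], who used it for spaces of polynomials.

**Lemma 3.1.** *Let $K\subseteq\mathbb R^q$ be a subspace of dimension at most $t$. Then $K^\perp$ has an orthonormal basis in which each coordinate belongs to the supports of at most $t\lceil\log_2q\rceil+1$ vectors.*

*Proof.* Bisect the coordinates recursively. For each node $S$ of the resulting tree, let $K_S=\{z_S:z\in K\}$. If $S$ has children $S',S''$, then $K_S\subseteq K_{S'}\oplus K_{S''}$. Its orthogonal complement in this sum has dimension at most $t$, because $\dim K_S\ge\dim K_{S'}$. Take an orthonormal basis of each such complement, and add the coordinate vector of every leaf $\{i\}$ with $K_{\{i\}}=0$. The decompositions telescope to an orthonormal basis of $K^\perp$. Each coordinate belongs to at most $\lceil\log_2q\rceil$ internal nodes. $\square$

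Taking $K=\mathcal N$ gives, for every Parseval frame with $n\ge1$,
$$s_\Omega(k,1)\le\min\{d,\ Ckn\log p\}.\tag{2}$$

### 3.2 Trading Conditioning for Sparsity

To improve on (2), we replace $\mathcal N$ by a simpler subspace that is correlated with it.

**Lemma 3.2.** *Let $K\subseteq\mathbb R^p$ have dimension $n$, and suppose $\|Qz\|_2\ge\|z\|_2/\kappa$ for all $z\in K$. If the rows of $F$ form an orthonormal basis of $K^\perp$, then $T=F\Omega$ is a basis with condition number at most $\kappa$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $K$. Then $\|\Pi P\|_2^2=\|P\Pi\|_2^2\le1-\kappa^{-2}$. For $w\in\mathcal V$, the quantity $\|Fw\|_2^2=\|w\|_2^2-\|\Pi w\|_2^2$ therefore lies between $\kappa^{-2}\|w\|_2^2$ and $\|w\|_2^2$. $\square$

**Theorem 3.3.** *In the setting of Theorem 1.1, the upper bound holds for all $\kappa\ge1$ with probability at least $1-C/p$.*

*Proof.* For $\kappa<8$ use (2). Suppose $\kappa\ge8$ and that (1) holds, so that $\|Qz\|_2\ge\|G^*z\|_2/(2\sqrt p)$.

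*Case $kn\ge p/64$.* Here $k\ge\sqrt p/4$. For $k\le q\le p$, let $G'$ keep the first $q$ rows of $G$ and be zero elsewhere. By Lemma 2.1, its smallest singular value is at least $\sqrt q/4$ for all these $q$, except with probability $pe^{-k/32}\le C/p$.

Put $K=\operatorname{range}G'$. For $z\in K$ we have $\|G^*z\|_2=\|G'^*z\|_2\ge\sqrt q\|z\|_2/4$. Lemma 3.2 gives condition number at most $8\sqrt{p/q}$. We may include the last $p-q$ coordinate vectors among the rows of $F$, and then $\|Tx\|_0\le k+q$ on $\Sigma_k$. Take $q=\max\{k,\lceil64p/\kappa^2\rceil\}$ and note that $p\le64\min\{d,kn\}$.

*Case $kn<p/64$.* For $1\le g\le n$, split both the rows and the columns of $G$ into $g$ nearly equal groups. Let $G'$ be the block diagonal part of $G$, and let $K=\operatorname{range}G'$. Set $a=\sqrt{p/g}$. Then $a^2\ge p/n\ge256n$, and hence $a^2\ge16\sqrt p$. Lemma 2.1 with $t=a/8$ shows that every block has smallest singular value at least $a/2$.

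Let $\tilde G'$ be an independent copy of $G'$. The matrices $G-G'\pm\tilde G'$ are standard Gaussian and independent of $K$. Their transposes, restricted to $K$, are $n\times n$ Gaussian matrices, so they have norm at most $2\sqrt n+a/8\le a/4$. The same bound holds for their average $(G-G')^*$. All these events hold for all $g$, except with probability $Cp^2e^{-c\sqrt p}\le C/p$.

Thus $\|G^*z\|_2\ge a\|z\|_2/4$ on $K$, and Lemma 3.2 gives condition number at most $8\sqrt g$. Constructing $F$ by applying Lemma 3.1 in each block gives
$$\|Tx\|_0\le k\big(\lceil n/g\rceil\lceil\log_2p\rceil+1\big),\qquad x\in\Sigma_k.$$
Take $g=\min\{n,\lfloor\kappa^2/64\rfloor\}$. $\square$

## 4. Lower Bounds for Random Frames

**Theorem 4.1.** *There is an absolute constant $\gamma>0$ such that, in the setting of Theorem 1.1, the following holds with probability at least $1-C/p$. Let $T\in\mathbb R^{p'\times d}$ be any frame with $p'\le d+n/2$ and constants $A$ and $\kappa A$. Let $s$ be an integer with*
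$$s\ge k,\qquad \kappa^2s\le\gamma\min\{d,\ kn/\log p\}.\tag{3}$$
*Then some $x\in\Sigma_k$ satisfies*
$$\|Tx-[Tx]_s\|_2>\gamma A\sqrt{n/p}\,\|x\|_2.$$

The proof uses two lemmas. For $u\in\mathbb R^p$ and $\theta>0$, let
$$\varphi_\theta(u)=\min\big\{\|f\|_0+\|\xi\|_2^2/\theta^2:\ u-f-\xi\in\mathcal N\big\}.$$
The first lemma says that a functional which is small on most sparse signals is nearly sparse modulo $\mathcal N$.

**Lemma 4.2.** *Suppose $4n\le k\le p$ and $k\ge C\log p$. With probability at least $1-1/p$ over the frame, there is a random vector $w\in\mathcal V$, with $\|w\|_0\le k$ and $\mathbb E\|w\|_2^2\le k$, such that for all $u$ and $\theta$,*
$$\min\Big\{1,\frac kp\varphi_\theta(u)\Big\}\le C\,\mathbb E\min\Big\{1,\frac{\langle u,w\rangle^2}{\theta^2}\Big\}+\frac C{p^2}.$$

The second limits how well the kernel of a sparse matrix can be aligned with $\mathcal N$. Let $\Psi_F$ be the positive semidefinite part of $I-4F^*F$. Thus $0\preceq\Psi_F\preceq I$, and $\Psi_F$ is the identity on $\ker F$.

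**Lemma 4.3.** *If $n\le p/4$, the following hold with probability at least $1-C/p$.*

*(i) Every $f\in\mathbb R^p$ satisfies $\|Qf\|_2^2\le\frac Cp(n+\|f\|_0\log p)\|f\|_2^2$.*

*(ii) Let $F$ have $p$ columns, at most $p$ rows, and at most $N\ge1$ non-zero entries, each of magnitude at most $p$. Then*
$$\operatorname{tr}(Q\Psi_F)\le\frac Cp\big(n\operatorname{tr}\Psi_F+N\log p\big).$$

These lemmas are proved in Appendices A and B.

*Proof of Theorem 4.1.* If (3) can be satisfied, then $n\ge\gamma^{-1}\log p$ and $k\le\gamma p$. For small $\gamma$ both lemmas therefore apply, and we fix a frame for which their conclusions hold. The constants below do not depend on $\gamma$.

Normalize $A=1$, put $U=T\Omega^*$ and $\epsilon=\gamma\sqrt{n/p}$, and suppose that
$$\|Uw-[Uw]_s\|_2\le\epsilon\|w\|_2$$
for every $k$-sparse $w\in\mathcal V$.

*Step 1: extracting a sparse matrix.* Take $\theta^2=\epsilon^2k/s$. For the random vector of Lemma 4.2,
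$$\sum_j\mathbb E\min\{1,\langle u_j,w\rangle^2/\theta^2\}\le s+\epsilon^2k/\theta^2=2s.$$
Hence $\sum_j\min\{1,k\varphi_\theta(u_j)/p\}\le Cs$. Delete the rows with $\varphi_\theta(u_j)\ge p/k$. There are $h\le Cs$ of them.

For each remaining row, choose $f_j,\xi_j$ attaining $\varphi_\theta(u_j)$. Let $U'$, $F$ and $\Xi$ have rows $u_j$, $f_j$ and $\xi_j$. Then
$$FP=U'-\Xi P,\qquad \sum_j\|f_j\|_0\le\frac{Csp}k,\qquad \|\Xi\|_F^2\le C\gamma^2n\le\frac n{32}.\tag{4}$$
Individually, $\|f_j\|_0\le p/k$ and $\|\xi_j\|_2^2\le\theta^2p/k=\gamma^2n/s\le1$.

*Step 2: $F$ has few small singular values.* The matrix $UU^*$ has at most $n/2$ eigenvalues below $1$. By interlacing, so does $U'U'^*$. By (4), $\Xi P$ has at most $n/8$ singular values above $1/2$. The min-max principle now shows that $FPF^*$ has at most $5n/8$ eigenvalues below $1/4$.

The same holds for $FF^*\succeq FPF^*$. Since $F$ has at least $d-h$ rows, $F^*F$ has at most $h+2n$ eigenvalues below $1/4$. Therefore
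$$\operatorname{tr}\Psi_F\le h+2n\le Cs.\tag{5}$$

*Step 3: $\ker F$ is correlated with $\mathcal N$.* Lemma 4.3(i) gives $\|Qf_j\|_2^2\le C\gamma\|f_j\|_2^2\le\frac12\|f_j\|_2^2$. Thus
$$\|f_j\|_2^2\le2\|Pf_j\|_2^2\le2(\kappa+1)^2\le8\kappa^2 .$$
Using Lemma 4.3(i) again, together with (4) and (3),
$$\|FQ\|_F^2\le C\kappa^2\Big(n+\frac{s\log p}k\Big)\le C\kappa^2n.$$
So $FQ$ has at most $n/8$ singular values above $C\kappa$.

Consequently there is a subspace $\mathcal N'\subseteq\mathcal N$, of dimension at least $n-n/8-5n/8=n/4$, on which two conditions hold. First, $\|Fz\|_2\le C\kappa\|z\|_2$. Second, $Fz$ lies in the span of the eigenvectors of $FPF^*$ with eigenvalue at least $1/4$. For $z\in\mathcal N'$ define
$$v=z-(FP)^\dagger Fz.$$
The subtracted vector belongs to $\mathcal V$, has norm at most $2\|Fz\|_2$, and is mapped by $F$ to $Fz$. Hence
$$Fv=0,\qquad Qv=z,\qquad\|v\|_2\le C\kappa\|z\|_2 .$$
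These vectors $v$ form a subspace of $\ker F$ of dimension at least $n/4$, on which $\|Qv\|_2\ge\|v\|_2/(C\kappa)$. The matrix $\Psi_F$ dominates the projection onto this subspace, so
$$\operatorname{tr}(Q\Psi_F)\ge cn/\kappa^2.\tag{6}$$

*Step 4: the contradiction.* The entries of $F$ have magnitude at most $3\kappa\le p$. Lemma 4.3(ii) and (4)–(6) give
$$\frac{cn}{\kappa^2}\le C\Big(\frac{ns}p+\frac{s\log p}k\Big)\le\frac{2C\gamma n}{\kappa^2},$$
where the last step uses (3). This is false for small $\gamma$. $\square$

*Proof of Theorem 1.1.* The upper bound is Theorem 3.3. For the lower bound, write $s^*=s_\Omega(k,\kappa)$. The vectors of $\mathcal V$ supported on a fixed set of size $k$ form a space of dimension at least $k-n\ge3k/4$. Its image under a basis contains a vector with at least that many non-zeros, so $s^*\ge3k/4$.

By Theorem 4.1, the integer $s=\max\{k,s^*\}\le4s^*/3$ must violate the second inequality in (3). Averaging these two lower bounds on $s^*$ proves the claim. $\square$

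### 4.1 Result's Optimality

The bounds in Theorem 1.1 differ by at most $C\log^2p$ for every $\kappa$.

The error scale $\sqrt{n/p}$ in Theorem 4.1 is the largest that can be obtained by averaging over a distribution of signals, as our proof does. Fix any distribution on $\Sigma_k$, and let $J$ index the $n$ frame coefficients of least expected energy. Let $F$ delete these coordinates, and take a polar decomposition $F\Omega=TR$, with $T$ orthogonal and $0\preceq R\preceq I$. Since $(I-R)^2\preceq I-R^2$, we have $\|Tx-F\Omega x\|_2\le\|(\Omega x)_J\|_2$. The vector $F\Omega x$ is $k$-sparse, so
$$\mathbb E\|Tx-[Tx]_k\|_2^2\le\frac np\,\mathbb E\|x\|_2^2.$$

## 5. Signals with Three Coefficients

Almost surely, a non-zero signal has more than $n$ non-zero coefficients in a random frame. To reach bounded sparsity we need a structured frame. It is supplied by the next lemma, whose proof is in Appendix C.

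**Lemma 5.1.** *For every large $d$ there are $p=(1+o(1))d$, a number $1\le L\le e^{C\sqrt{\log d}}$, and a matrix $H\in\mathbb R^{p\times N}$ of rank $d$ with the following properties, where $\mathcal N=\ker H^*$.*

*(a) $N\le2p$ and $\|H\|_2\le L$. Each column $h_l$ satisfies $\|h_l\|_0\le3$ and $\|h_l\|_\infty=1$.*

*(b) $\operatorname{dist}_q(v,\mathcal N)\le L\|H^*v\|_q$ for all $v$ and $q\in\{1,2\}$.*

*(c) $\mathcal N$ is $L$-Euclidean and has dimension $n\ge p/L$.*

*Proof of Theorem 1.2.* (i) Join two coordinates if they form the support of a vector in $\mathcal V$. Each 2-sparse vector of $\mathcal V$ is supported on one connected component $S$. A spanning tree shows that the 2-sparse vectors supported on $S$ span a subspace of codimension at most one in $\mathbb R^S$. In particular, $|S|\le d+1$.

Apply Lemma 3.1 with $t=1$ to obtain a basis of each of these subspaces. Complete their union to an orthonormal basis of $\mathcal V$. The added vectors are orthogonal to every 2-sparse vector of $\mathcal V$, which proves the bound.

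(ii) Let $\Omega$ be a Parseval frame with $\mathcal V=\operatorname{range}H$. Let $T$ be orthogonal, so that the rows of $U=T\Omega^*$ form an orthonormal basis of $\mathcal V$. Put
$$\sigma=\max_l\|Uh_l\|_1\ge1,\qquad\eta=10^{-4}L^{-9},\qquad\tau=2L\sigma/\eta .$$
By (c), $\|Qv\|_2\le L\|Qv\|_1/\sqrt p\le L(\|v\|_1/\sqrt p+\|Pv\|_2)$. Hence every $v\in\mathbb R^p$ satisfies
$$\|v\|_2\le2L\big(\|Pv\|_2+\|v\|_1/\sqrt p\big).\tag{7}$$

By (b), there are $f_j\in u_j+\mathcal N$ with
$$\sum_j\|f_j\|_1\le L\sum_l\|Uh_l\|_1\le\tau\eta p.\tag{8}$$
Delete the at most $\eta p$ indices with $\|f_j\|_1>\tau$, and let $F$ and $U'$ have the remaining rows $f_j$ and $u_j$. Then $FP=U'$, and $R=P-U'^*U'$ is an orthogonal projection of rank at most $\eta p$.

We estimate $Y=F^*F-I$. For each $l$,
$$PYh_l=-Rh_l,\qquad\|Yh_l\|_1\le\tau\sigma+3\le4\tau^2 .$$
Apply (7) to the columns of $YH$, and use $\|RH\|_F\le L\sqrt{\eta p}$. This gives
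$$\|YH\|_F\le12L^2(\sqrt{\eta p}+\tau^2).$$
Since $Y$ is symmetric, (b) with $q=2$ gives $\|PY\|_F\le L\|YH\|_F$.

Let $J$ index the columns of $F$ whose $\ell_1$ norm is at most $\tau$. By (8), $|J|\ge p-\eta p$. The corresponding columns of $Y$, which form a matrix $Y_J$, have $\ell_1$ norm at most $\tau^2+1\le2\tau^2$. A second application of (7) yields
$$\|Y_J\|_F\le28L^4(\sqrt{\eta p}+\tau^2)=0.28\sqrt{p/L}+28L^4\tau^2 .$$

On the other hand, $F$ has at most $d$ rows. Its kernel meets $\mathbb R^J$ in dimension at least $n-\eta p\ge p/(2L)$, and $Y=-I$ there. Thus $\|Y_J\|_F\ge0.7\sqrt{p/L}$.

Comparing the two estimates gives $\tau\ge cp^{1/4}L^{-9/4}$, and so $\sigma\ge cp^{1/4}L^{-13}$. For a maximizing $l$, the signal $x=\Omega^*h_l$ belongs to $\Sigma_3$ and has $\|x\|_2\le\sqrt3$. This proves the $\ell_1$ bound. The bound on $s_\Omega(3,1)$ follows from $\|Tx\|_1^2\le\|Tx\|_0\|x\|_2^2$. $\square$

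## 6. Conclusion

The frame guarantees for TDIHT and for analysis $\ell_1$-minimization cannot in general be reproduced by passing to a basis. For a random tight frame with $k$ proportional to $p-d$, the best value of $\kappa^2s$ over all bases is $\min\{d,k^2\}$ up to logarithmic factors, whereas the frame achieves $k$.

Three points remain open. We have not determined the logarithmic factors in Theorem 1.1. We do not know whether the exponent $1/2$ in Theorem 1.2 is optimal. Finally, that theorem uses orthogonality, and we do not know whether signals of bounded sparsity can force a polynomial loss in every well-conditioned basis.

## Appendix A. Proof of Lemma 4.2

Choose independent uniform subsets $I,J\subseteq\{1,\dots,p\}$ of sizes $\lceil k/2\rceil$ and $q=\lfloor k/2\rfloor$, and put $S=I\cup J$. Given $S$, let $w$ be a standard Gaussian vector in the subspace of $\mathcal V$ supported on $S$. Then $\|w\|_0\le k$ and $\mathbb E\|w\|_2^2\le k$.

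Call $(I,J)$ *good* if $\|z_S\|_2\le20\|z_I\|_2$ for all $z\in\mathcal N$. For a fixed pair, apply Lemma 2.1 with $t=\sqrt k/10$. The rows of $G$ in $I$ have smallest singular value at least $\sqrt k/10$, and those in $S$ have norm at most $2\sqrt k$, except with probability $2e^{-k/200}\le p^{-3}$. By Markov's inequality, with probability at least $1-1/p$ over $G$, at most a fraction $p^{-2}$ of the pairs are not good. Fix such a $G$.

Given $u$, let $z^I,z^S\in\mathcal N$ be least squares fits to $u$ on $I$ and on $S$, with $z^I$ not depending on $J$. Put $\Delta=\|(u-z^S)_S\|_2$. The subspace containing $w$ is the orthogonal complement of $\{z_S:z\in\mathcal N\}$ in $\mathbb R^S$. Hence, given $S$, the variable $\langle u,w\rangle$ is centered Gaussian with variance $\Delta^2$, and
$$\mathbb E\min\{1,\langle u,w\rangle^2/\theta^2\}\ge0.3\,\mathbb E\min\{1,\Delta^2/\theta^2\}.\tag{9}$$

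We have $\|(z^I-z^S)_I\|_2\le2\Delta$. For a good pair this implies $\|(u-z^I)_J\|_2\le41\Delta$. Therefore
$$\mathbb E\min\{1,\|(u-z^I)_J\|_2^2/\theta^2\}\le41^2\,\mathbb E\min\{1,\Delta^2/\theta^2\}+p^{-2}.\tag{10}$$

Now fix $I$ and put $a_i=\min\{1,(u-z^I)_i^2/\theta^2\}$. Splitting $u-z^I$ into its entries above and below $\theta$ shows that the average $\bar a$ of these numbers is at least $\varphi_\theta(u)/p$. By Maclaurin's inequality,
$$\mathbb E_J\min\Big\{1,\sum_{i\in J}a_i\Big\}\ge1-\mathbb E_J\prod_{i\in J}(1-a_i)\ge1-(1-\bar a)^q\ge\tfrac12\min\{1,q\bar a\}.$$
Combining this with (9) and (10) proves the lemma. $\square$

## Appendix B. Proof of Lemma 4.3

Assume (1).

(i) Apply Lemma 2.1 to every set of $j\ge1$ rows of $G$, with $t^2=6j\log p$. Except with probability $\sum_jp^jp^{-3j}\le2p^{-2}$, all these submatrices have squared norm at most $C(n+j\log p)$. The claim follows from (1).

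(ii) For a fixed matrix $0\preceq\Psi\preceq I$,
$$\mathbb E\exp\big(\tfrac14\operatorname{tr}(G^*\Psi G)\big)=\det(I-\Psi/2)^{-n/2}\le\exp\big(\tfrac n2\operatorname{tr}\Psi\big).$$
Hence, except with probability $e^{-t}$,
$$\operatorname{tr}(G^*\Psi G)\le2n\operatorname{tr}\Psi+4t.\tag{11}$$

Add zero rows to make $F$ square. There are at most $(p^2\cdot3p^7)^N\le p^{11N}$ square matrices with at most $N$ non-zero entries, all in $p^{-6}\mathbb Z\cap[-p,p]$. Apply (11) to $\Psi_F$ for each of them, with $t=13N\log p$. The total failure probability over $N\ge1$ is at most $2p^{-2}$. Together with (1), this proves the claim for these matrices.

For general $F$, round the entries toward zero to obtain such a matrix $\tilde F$. Then $\|F-\tilde F\|_F\le p^{-5}$ and $\|F\|_F,\|\tilde F\|_F\le p^2$. Projection onto the positive semidefinite cone is non-expansive in the Frobenius norm, so $\|\Psi_F-\Psi_{\tilde F}\|_F\le8p^{-3}$. Both traces in the claim change by at most $8p^{-5/2}$, which is absorbed in the constant. $\square$

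## Appendix C. Proof of Lemma 5.1

Write $|v|_q=(\mathbb E_i|v_i|^q)^{1/q}$, where the index $i$ is uniform. A subspace is $\lambda$-Euclidean exactly when $|z|_2\le\lambda|z|_1$ on it.

**Step 1: two elementary properties.** Let $z$ belong to such a subspace, and let $X$ be a set of density at least $1-\delta$, where $\delta=1/(4\lambda^2)$. Cauchy–Schwarz gives $|z1_{X^c}|_1\le|z|_1/2$. Therefore
$$|z|_1\le2|z1_X|_1,\qquad|z|_2\le2\lambda|z1_X|_2.\tag{12}$$

Next, the tensor product of a $\lambda$-Euclidean and a $\lambda'$-Euclidean subspace is $\lambda\lambda'$-Euclidean [20]. Indeed, by Minkowski's inequality,
$$|z|_2\le\lambda'\big(\mathbb E_i(\mathbb E_j|z_{ij}|)^2\big)^{1/2}\le\lambda'\,\mathbb E_j(\mathbb E_iz_{ij}^2)^{1/2}\le\lambda\lambda'|z|_1 .$$

**Step 2: three factors.** Let $\mathcal E_1,\mathcal E_2,\mathcal E_3$ be $\lambda$-Euclidean, with $\lambda\ge1$, and let $\mathcal E$ be their tensor product. Let $\mathcal D_l$ be the same product with the $l$-th factor replaced by its ambient space. We claim that
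$$\operatorname{dist}_1(v,\mathcal E)\le95\lambda^4\sum_{l=1}^3\operatorname{dist}_1(v,\mathcal D_l).\tag{13}$$

Choose nearest points $a_l\in\mathcal D_l$. The claim is immediate if all three equal $v$, so normalize $\sum_l|v-a_l|_1=1$. Put
$$z_1=a_2-a_3,\qquad z_2=a_3-a_1,\qquad z_3=a_1-a_2.$$
Then $|z_l|_1\le1$ and $z_1+z_2+z_3=0$. The lines of $z_l$ in direction $l$ belong to $\mathcal E_l$.

Index the arrays by $(i,j,t)$, and define
$$\alpha(j,t)=|z_1(\cdot,j,t)|_2,\qquad\beta(i,t)=|z_2(i,\cdot,t)|_2.$$
Both have mean at most $\lambda$. By Markov's inequality, the sets
$$X=\{i:\mathbb E_t\beta(i,t)\le\lambda/\delta\},\qquad Y=\{j:\mathbb E_t\alpha(j,t)\le\lambda/\delta\}$$
have density at least $1-\delta$.

Let $\Lambda=2\lambda/\delta^2=32\lambda^5$. For $(i,j)\in X\times Y$, the set of $t$ with $\alpha(j,t)\le\Lambda$ and $\beta(i,t)\le\Lambda$ also has density at least $1-\delta$. By (12),
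$$\mathbb E_tz_3^2\le8\lambda^2\,\mathbb E_t\big[z_1^21_{\alpha\le\Lambda}+z_2^21_{\beta\le\Lambda}\big].$$
Averaging over $i$ and $j$ gives
$$|z_31_{X\times Y}|_2^2\le8\lambda^2\Lambda(\mathbb E\alpha+\mathbb E\beta)\le512\lambda^8 .$$

Restrict the arrays to $i\in X$ and $j\in Y$. Let $\Pi$ project each line in direction 1 orthogonally onto the restriction of $\mathcal E_1$ to $X$. Then $\Pi a_2=a_2$, and $\Pi a_1$ is the restriction of some $a\in\mathcal E$. On the restricted set, $a-a_2=\Pi z_3$. Hence
$$|(a-a_2)1_{X\times Y}|_1\le|z_31_{X\times Y}|_2\le23\lambda^4 .$$

Applying (12) to $a-a_2$ in direction 1 gives $|(a-a_2)1_{j\in Y}|_1\le46\lambda^4$. Thus $|(a-a_1)1_{j\in Y}|_1\le46\lambda^4+1$. Applying (12) to $a-a_1$ in direction 2 gives $|a-a_1|_1\le92\lambda^4+2$. Adding $|v-a_1|_1\le1$ proves (13).

**Step 3: many factors.** Let $\mathcal E_0\subset\mathbb R^b$ be the subspace of Lemma 2.2. Let $\mathcal L_t$ consist of the arrays in $(\mathbb R^b)^{\otimes r}$ whose lines in direction $t$ belong to $\mathcal E_0$. We claim that
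$$\operatorname{dist}_1(v,\mathcal E_0^{\otimes r})\le b\,(190\lambda_0^8)^r\sum_{t=1}^r\operatorname{dist}_1(v,\mathcal L_t).\tag{14}$$

The case $r=1$ is trivial. Let $Q_t$ be the orthogonal projection onto $\mathcal L_t$. Both $Q_t$ and $I-Q_t$ have $\ell_1$ operator norm at most $\sqrt b$. The case $r=2$ follows from
$$v-Q_1Q_2v=(I-Q_1)v+Q_1(I-Q_2)v.$$

For $r\ge3$, put $j=\lfloor r/3\rfloor$ and split the directions into three groups of sizes between $j$ and $2j$. Apply (13) with $\lambda=\lambda_0^{2j}$. Each distance to $\mathcal D_l$ is a sum over slices with at most $r-j$ directions, to which the induction hypothesis applies. Every direction is counted twice. The resulting constant is at most $190\lambda_0^{8j}\,b\,(190\lambda_0^8)^{r-j}$, which proves (14).

Now take $b=2^r$ and $p_0=b^r$. Form $H_0$ by placing an orthonormal basis of $\mathcal E_0^\perp$ on every axis-parallel line. It has $rp_0/2$ columns, and $H_0H_0^*=\sum_t(I-Q_t)$. Its transpose has kernel $\mathcal E_0^{\otimes r}$, of dimension $n=p_0/2^r$. Moreover,
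$$\operatorname{dist}_q(v,\mathcal E_0^{\otimes r})\le2^{Cr}\|H_0^*v\|_q,\qquad q\in\{1,2\}.\tag{15}$$
For $q=2$ this holds with constant one, because the $Q_t$ commute. For $q=1$ it follows from (14) and $\sum_t\|(I-Q_t)v\|_1\le\sqrt b\,\|H_0^*v\|_1$.

**Step 4: three entries per column.** Given $d$, choose the largest $r$ with $p_0(1+rb/2)\le d$, and set $p=d+n$. Then
$$r\le\sqrt{\log_2d},\qquad p\le2^{Cr}p_0,\qquad n=o(d).$$

Suppose a column $a$ of $H_0$ has entries $a_1,\dots,a_b$ at positions $i_1,\dots,i_b$. Introduce variables $y_{a,1},\dots,y_{a,b}$, put $y_{a,0}=0$, and replace $\langle a,v\rangle$ by the $b+1$ linear forms
$$y_{a,j}-y_{a,j-1}-a_jv_{i_j}\quad(1\le j\le b),\qquad y_{a,b}.$$
Add dummy variables until there are $p$ variables in total, each with one form equal to that variable. Let the columns of $H$ be the coefficient vectors of all these forms. There are at most $2p$ columns. Each variable occurs in at most $rb$ forms, so $\|H\|_2\le\sqrt{3rb}$. This gives (a).

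Let $Ev\in\mathbb R^p$ consist of $v$, the partial sums $y_{a,j}=\sum_{l\le j}a_lv_{i_l}$, and zeros in the dummy positions. Then $\mathcal N=\ker H^*=E(\mathcal E_0^{\otimes r})$, so $H$ has rank $d$. The absolute row and column sums of $E$ are at most $1+rb^2$, which bounds its $\ell_1$ and $\ell_2$ operator norms.

Let $\tilde v\in\mathbb R^p$ have original part $v$. Summing the forms along each chain shows that
$$\|\tilde v-Ev\|_q\le(b+1)\|H^*\tilde v\|_q,\qquad\|H_0^*v\|_q\le(b+1)\|H^*\tilde v\|_q .$$
Together with (15) and the bound on $E$, this gives (b) with $L=2^{Cr}$.

Finally, for $z\in\mathcal E_0^{\otimes r}$, Step 1 gives
$$\|Ez\|_2\le(1+rb^2)\lambda_0^r\,\frac{\|z\|_1}{\sqrt{p_0}}\le2^{Cr}\,\frac{\|Ez\|_1}{\sqrt p}.$$
Since also $n\ge2^{-Cr}p$, property (c) follows. $\square$
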